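# Outsourcing Computation: the Price of Shallow Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak verifier pays rational provers, who bear the cost of their own work, to run a $T$-step computation. We ask how large a budget he needs if the provers carry out only $k$ rounds of deleting strictly dominated strategies.

For a fixed, commonly known program, we give a two-prover mechanism with budget $32\,T^{1+1/(2^k-1)}$ that uses neither fines nor cryptography. The verifier executes one step and handles $O(\log T)$ machine configurations. Thus $\log\log T+O(1)$ rounds of reasoning give a linear budget.

We then study a black-box model, in which configurations can be copied, compared and advanced but not inspected, and false computations are cheaper than true ones by a bounded factor. There the same budget is achievable with $k$ provers. It is also necessary with any number of provers, up to a factor polynomial in $\log T$ and the verifier's work. If the verifier sends out no configuration except the input, the optimal budget in this model becomes $T+(T/k)^2$, up to such a factor.

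## 1 Introduction

A customer who cannot check a computation can hire two provers and reward either one for exposing the other. The Minimal Refereed Mechanism (MRM) of Kong, Peikert, Schoenebeck and Tao [16] makes this work for provers whose effort is costly. For a computation with time $T$ and space $S$, it pays $O(S+T\log S)$, and all its Nash equilibria give the right answer.

Although MRM is modeled on the prisoner's dilemma, honesty is not dominant in it. Its authors point out that if Bob stops at row $i$ of the computation table, Alice can beat him by stopping at row $i+1$ [16, Sect. 6]. Bob should then go to row $i+2$, and so on. This resembles the traveler's dilemma [3], where a very long chain of reasoning about the opponent is needed to reach the equilibrium. A customer may believe that his provers are rational without believing that they reason a billion levels deep.

We therefore treat depth of reasoning as a resource and ask for its exchange rate against money. Call a mechanism *$k$-truthful* if all strategies that survive $k$ rounds of deleting strictly dominated strategies give the right answer. Its *budget* is the largest total payment it can make, and fines are not allowed. We prove three results.

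1. **A mechanism (Theorem 1).** The *Audit Ladder* is $k$-truthful with budget $32\,T^{1+1/(2^k-1)}$. For $k=1,2,3$ the budgets have order $T^2$, $T^{4/3}$ and $T^{8/7}$. For $k=\lceil\log(\log T+1)\rceil$ the budget is $32T$. Two provers suffice when the program is fixed and commonly known, however cheap lying may be. In the black-box model we use at most $k$ provers.

2. **A matching lower bound (Theorem 2).** In the black-box model, with one explicit price list for false computations, no mechanism has a smaller exponent if its verifier does polylogarithmic work. This holds for any number of provers and any payment rule.

3. **The role of forwarding (Theorem 3).** The Audit Ladder passes configurations from one prover to another, which MRM never does. In the setting of the second result, the optimal budget without forwarding is $T+(T/k)^2$, up to polylogarithmic factors. A near-linear budget then takes about $\sqrt T$ rounds of reasoning instead of about $\log\log T$.

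The exponent comes from one recurrence. Suppose some party can already be trusted to compute $L$ steps. She can audit a random length-$L$ piece of a computation of length $L'$, and so catch a single false step with probability $L/L'$. A false step saves at most $L'$, so a reward $B$ deters it when $BL/L'>L'$. One round of reasoning therefore extends the trusted length from $L$ to about $\sqrt{BL}$. The lower bound shows that no black-box mechanism extends it much faster.

### 1.1 Related Work

**Outsourced computation literature.** Belenkiy et al. [4] and Dong et al. [11] create a prisoner's dilemma between provers, but need a trusted party who can rerun the whole computation. Refereed games [12] and refereed delegation [7] have a weak referee but assume an honest prover. MRM removes both requirements and relies on equilibrium.

The Audit Ladder has a stronger solution concept than MRM and needs no hash function. However, its verifier handles whole rows of $S$ bits, whereas the MRM verifier handles $O(\log S+\log T)$ hash values. Theorem 3 shows that forwarding rows cannot be avoided in the black-box model.

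**Rational proof literature.** Rational proofs are due to Azar and Micali [2]. Chen, McCauley and Singh [8] treat non-cooperating provers under an equilibrium refinement. The closest protocol to ours is that of Campanelli and Gennaro [6], in which one prover's space-bounded computation is bisected at random until a single step remains. It detects cheating with probability $1/T$, so rewards of order $T^2$ outweigh the effort saved. This is our case $k=1$, and we use their bisection in every stage.

Cryptographic arguments such as Kilian's [15] need no reasoning about other provers. They encode the program's transition function, so our lower bounds do not apply to them.

**Monitoring and implementation literature.** Hierarchies of supervisors are a classical idea [5]. De Alfaro et al. [9] use a supervision tree to make every equilibrium truthful for independent crowdsourcing tasks, and our induction over stages parallels theirs. Goodrich [14] has grid participants check one another's tasks. In a sequential computation, by contrast, one false step can make all later work cheap, and this drives our tradeoff.

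Abreu and Matsushima [1] implement outcomes through long chains of dominance. De Clippel, Saran and Serrano [10] study mechanism design for agents of bounded depth. We know of no earlier tradeoff between budget and depth of reasoning for delegated computation. Our black-box model follows the style of Maurer's generic model [17]. The exponent $1+1/(2^k-1)$ is familiar from parallel maximum finding [18].

## 2 Preliminaries

### 2.1 Rows of the Computation Table

Throughout, $T\ge2$ is a power of two, logarithms have base two, and $\lambda=\log(2T)$.

A *row* is a machine configuration together with a *stamp* in $\{0,\dots,T\}$. The transition function $F$ sends a row with stamp $t<T$ to a row with stamp $t+1$. One evaluation of $F$ is a *step*, and the pair $(y,F(y))$ is an *edge*. The verifier holds the input row $x_0$ and wants $x_T$, where $x_t=F^t(x_0)$.

### 2.2 The Design Goals, Informally

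A mechanism proceeds in *turns*. In each turn the verifier sends a private message to one prover, who replies. The provers have no other channel. The verifier tosses a bounded number of private coins. At the end he outputs a row and makes nonnegative payments, chosen from a finite set.

The mechanism has *budget* $B\ge1$ if the payments always total at most $B$. A prover's utility is her expected payment minus her expected effort. The unit of money is the cost of computing and reporting one row honestly.

We want the budget, the verifier's work and the required depth of reasoning all to be small. Section 4 makes effort and depth precise.

## 3 The Audit Ladder

Fix powers of two $1=L_0<L_1<\dots<L_k=T$, and put
$$R_j=4L_j^2/L_{j-1}.$$
The stages run in the order $j=k,k-1,\dots,1$. Stage $j$ is played by a prover $P_j$, and consecutive stages have different provers. Two provers simply alternate.

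A *decoy* is a row with a prescribed stamp that the verifier makes up himself. When configurations are bit strings, he chooses its configuration uniformly at random.

**Audit Ladder $(L_0,\dots,L_k)$.** Set $y_k=x_0$. Stage $j$ starts from a row $y_j$, with stamp $t_j$.

**Step 1 (Task).** The verifier sends $y_j$ to $P_j$ and asks for $F^{L_j}(y_j)$. Call her answer $z_j$.

**Step 2 (Bisection).** The current interval is $[t_j,t_j+L_j]$, with end rows $y_j$ and $z_j$. While its length exceeds $L_{j-1}$, the verifier asks $P_j$ for the row at its midpoint and then keeps a uniformly random half. Let $v_j,w_j$ be the end rows of the final interval.

**Step 3 (Audit).** If $j=1$, prover $P_1$ earns $R_1$ exactly when $F(v_1)=w_1$. If $j>1$, the verifier tosses a fair coin.

- On heads, he sets $y_{j-1}=v_j$. Prover $P_j$ earns $R_j$ exactly when the next stage returns $z_{j-1}=w_j$.
- On tails, he lets $y_{j-1}$ be a decoy with the stamp of $v_j$. Prover $P_j$ earns $R_j$.

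The verifier outputs $z_k$.

**Complexity analysis.** There are $k+\log T\le2\log T$ turns. The verifier sends $k$ rows, receives one row per turn, and takes one step. The budget is $\sum_jR_j$. If everyone is honest, each prover collects all her rewards, and each reward $R_j$ exceeds the effort $L_j$ of its stage.

## 4 The Design Goals, Formally

A prover's *view* is everything she has observed and done so far. A pure strategy chooses her next action as a function of her view.

**Definition 1 ($k$-truthful).** Let $\Sigma_i^0$ be the set of pure strategies of prover $i$. Obtain $\Sigma_i^j$ from $\Sigma_i^{j-1}$ by deleting each strategy that does strictly worse than some fixed finite mixture of pure strategies against every profile in $\prod_{i'\ne i}\Sigma_{i'}^{j-1}$. A mechanism is *$k$-truthful* if it outputs $x_T$ with probability one under every profile in $\prod_i\Sigma_i^k$.

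A pure best response to a profile that survives $j-1$ rounds survives $j$ rounds, because that profile prevents its deletion in each of them.

We use two models of effort. In the first, as in [16], the program is fixed and strategies may depend on it in any way.

**Definition 2 (transparent model).** Configurations are $S$-bit strings, $F$ and $x_0$ are commonly known, and every answer is an $S$-bit string. Giving answer $a$ at view $h$ costs prover $i$ an amount $c_i(h,a)\ge0$.

The costs are unknown to the verifier and satisfy one condition. From any view at which a prover has just received a row $y$ and a length $L$, correctly answering the ensuing questions about distinct rows among $F(y),\dots,F^L(y)$ costs at most $L$ in total.

Lies may be free in this model. Unlike [16], we charge for answers rather than for Turing machine transitions. Hence changing a strategy after one view does not change its cost on plays that avoid that view.

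A lower bound must restrict what the verifier can learn about $F$. The second model describes verifiers who check work only by re-executing it.

**Definition 3 (black-box model).** Rows are opaque objects with visible stamps. They form disjoint *runs*. A run is a chain under $F$ that ends at stamp $T$ and whose first row has no predecessor. Initially only the *true run* $x_0,\dots,x_T$ exists, and the only row held by anyone is the verifier's $x_0$.

Messages contain bits and rows held by the sender. Every party sees for free which of the rows it holds are equal, and sees nothing else about them except their stamps. During her turn a prover may perform finitely many *operations*:

- A *walk of size $n$* from a held row $y$ yields $F(y),\dots,F^n(y)$. It costs $n$.
- A *draw of size $n$* creates a new run, beginning at a stamp of her choice, and yields its first $n$ rows. It costs $g(n)\ge0$, where $g$ is the *price list*.

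An operation *crosses* the edges between the rows it yields, and a walk also crosses the edge out of $y$. The verifier may take steps and may draw single rows, which serve as his decoys. He has *load* $q\ge1$ if he always takes at most $q$ steps, uses at most $q$ turns, and sends at most $q$ rows in total.

A draw models a false computation that is valid except for its starting point. The load does not limit the number of bits the verifier sends or the length of the replies. In particular, he may receive whole tables and compare them for free. This is an idealized form of the access that Merkle trees give him in MRM.

## 5 Truthfulness of the Audit Ladder

**Theorem 1.** *For every $k\ge1$ there is an Audit Ladder with at most $k$ stages and budget at most*
$$16\,T\cdot2^{\lceil \log T/(2^k-1)\rceil}\le 32\,T^{1+1/(2^k-1)}$$
*that is $k$-truthful*

*(a) in the transparent model, with two alternating provers; and*

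*(b) in the black-box model, for every price list, with one prover per stage and load $2\log T$.*

In case (b), the verifier replaces a missing or wrongly stamped answer by a decoy, and we count it as incorrect.

The theorem follows from two lemmas. An answer in stage $j$ is *correct* if it is the requested iterate of $y_j$, whether or not $y_j$ lies on the true run. A strategy is *faithful in stage $j$* if its answers in that stage are correct for all coins and all strategies of the others.

**Lemma 1.** *In both cases, every strategy of $P_j$ that survives $j$ rounds is faithful in stage $j$.*

*Proof.* We use induction on $j$. Let $s$ be unfaithful in stage $j$. Then some play of $s$ reaches a view $h$, just after $y_j$ arrives, from which $s$ can go on to answer incorrectly in that stage. We need two facts.

First, *$s$ reaches $h$ with positive probability against every profile of the others.* The stamps of all tasks and questions depend only on the verifier's coins. In case (a), every task row after $x_0$ that occurs in $h$ can arise as a decoy. In case (b), $h$ contains just one opaque row, so it is determined by that row's stamp.

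Second, *$s$ and $h$ determine which of her answers in stage $j$ are correct.* Each stamp $t_j+aL_{j-1}$, for $1\le a\le L_j/L_{j-1}$, is requested after exactly one sequence of earlier questions in the stage. In case (a), this determines her answer. In case (b), it determines her operations. Her draws lie on new runs, so an answer with the right stamp is correct exactly when she reached it by walking from $y_j$.

Let $t$ be the least stamp at which $s$ answers incorrectly after $h$. Given $h$, the bisection ends at $[t-L_{j-1},t]$ with probability $L_{j-1}/L_j$. In that event $v_j$ is correct and $w_j$ is not, so
$$w_j\ne F^{L_{j-1}}(v_j).$$

Let $s'$ agree with $s$, except that from $h$ onward it answers every question correctly. Fix any profile of the others that survives $j-1$ rounds. By induction, they are faithful in all their stages below $j$. We compare $s'$ with $s$, conditional on $h$.

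- Her rewards for earlier stages are unchanged. Those stages have index at least $j+2$, so their rewards were settled before $h$.
- Under $s'$, she earns $R_j$ and the rewards for all her later stages.
- Under $s$, she loses $R_j$ with probability at least $L_{j-1}/(2L_j)$. Indeed, the faulty interval is audited with probability at least $1/2$, by a faithful prover or by the verifier.

So $s'$ earns at least $R_jL_{j-1}/(2L_j)=2L_j$ more than $s$ in expectation. Its effort from $h$ onward is at most
$$L_j+L_{j-2}+\cdots\le\tfrac43L_j,$$
while that of $s$ is nonnegative. Thus $s'$ is better by at least $\frac23L_j$ given $h$. The two strategies agree on plays that avoid $h$, and $h$ has positive probability. Hence $s$ is deleted by round $j$. ∎

In case (a), a view may be exponentially unlikely, but the incentive conditional on reaching it is still of order $L_j$.

**Lemma 2.** *Let $a=\lceil\log T/(2^k-1)\rceil$. Some ladder with $m\le k$ stages has $\sum_jR_j\le16\,T2^a$.*

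*Proof.* Put $e_i=i+(2^i-1)a$, and let $m$ be the least index with $e_m\ge\log T$. Then $1\le m\le k$. Set $L_{m-i}=T2^{-e_i}$ for $0\le i<m$, and set $L_0=1\ge T2^{-e_m}$. Since $e_{i+1}-2e_i=a+1-i$,
$$\sum_{j=1}^m R_j\le4T\sum_{i\ge0}2^{a+1-i}=16\,T2^a.\qquad∎$$

*Proof of Theorem 1.* Use the ladder of Lemma 2. By Lemma 1, each strategy of $P_m$ that survives $k\ge m$ rounds answers the first task with $F^T(x_0)$. The load was computed in Section 3. ∎

## 6 Optimality of the Audit Ladder

We now work in the black-box model with the price list
$$g^*(n)=\frac n4\Big(1+\frac{\log n}{\lambda}\Big),\qquad 1\le n\le T+1 .$$
A drawn row costs between a quarter and a half of an honest one. The price per row rises slowly with $n$, so a prover prefers to break a long false run into pieces. This stops the verifier from cheaply buying a long solved instance and using it as a test with a known answer, in the manner of the ringers of Golle and Mironov [13].

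**Theorem 2.** *In the black-box model with price list $g^*$, every $k$-truthful mechanism with load $q$ and any number of provers has budget*
$$B\ge\frac{T^{1+1/(2^k-1)}}{6000\,q^5\lambda^2}.$$
*If the budget is smaller, then under some profile surviving $k$ rounds the verifier never obtains $x_T$.*

We start from provers who do nothing and take best responses $k$ times. Lemma 3 puts a best response in a normal form. Lemma 4 shows that small operations cover little of any run. Lemma 5 shows that if the others cover little, a best response uses only small operations.

We will use the following immediate consequence of Definition 3.

> **Prefix property.** If anyone holds a row, then every edge before it on its run has been crossed by someone.

A prover *quits* by performing no more operations and sending empty replies. The rows she holds, joined by the edges she has crossed, form disjoint paths, which we call her *strands*. Each strand begins with a row she received or with the first row of one of her draws. A stamp is *marked* for her once she has received a row with that stamp.

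A strategy is *tidy* if it satisfies two conditions.

1. Every walk starts at the last row of a strand, and only the last row it yields may have a marked stamp.
2. In each turn, the walks that end at unmarked stamps come last, with at most one for each strand.

A tidy strategy never crosses an edge twice. To see this, note that a step from the end of a strand can reach a row she already holds only if that row begins a strand and has a predecessor. Such a row was received, so its stamp is marked and the walk stops there.

**Lemma 3.** *Against any pure profile of the others, a prover has a tidy pure best response.*

*Proof.* Quitting at once gives nonnegative utility. There are finitely many coin sequences, so all strategies with nonnegative utility share a bound on their effort along each sequence. The payments and the prices of operations come from finite sets, and every price is at least $1/4$. Hence only finitely many nonnegative utilities occur, and a best response $s$ exists.

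Simulate $s$, treating each walk as a sequence of steps. Perform draws immediately, and answer steps across known edges from memory. Any other step that ends at an unmarked stamp must yield a row different from all rows $s$ holds, by the observation above. Postpone such a step and give $s$ a new placeholder.

When $s$ takes a new step to a marked stamp, perform it together with the postponed steps of that strand as one walk. Before replying, perform the remaining postponed steps, as one walk per strand. The resulting strategy is tidy, sends the same messages as $s$, and costs no more. ∎

**Lemma 4.** *Suppose some of the provers use tidy strategies whose operations all have size at most $n$. Whatever the other provers do, these provers and the verifier together cross at most $q+(q+1)^2n$ edges of any one run.*

*Proof.* Fix a run. Suppose prover $i$ has $\tau_i$ turns and receives $r_i$ rows, so that $\sum_i\tau_i\le q$ and $\sum_ir_i\le q$.

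Her walks on the run share no edge, so they end at different stamps. At most $r_i$ of them end at marked stamps. She has at most $r_i+1$ strands on the run at any time, so at most $\tau_i(r_i+1)$ of her walks on it end at unmarked stamps. At most one draw concerns the run.

These provers therefore perform at most $q+q(q+1)+1=(q+1)^2$ operations on the run, each crossing at most $n$ edges. The verifier crosses at most $q$ more. ∎

**Lemma 5.** *Fix a pure profile of the others, and let $s$ be a pure best response that never crosses an edge twice. Suppose that at a view $h$ of positive probability, $s$ performs an operation yielding rows $y_1,\dots,y_n$. Suppose also that in every play through $h$, the other parties, including the verifier, cross at most $W$ of the edges $e_u=(y_u,y_{u+1})$. Then*
$$n\le9\lambda\sqrt{B(W+1)}.$$

*Proof.* We show that otherwise she would gain by cutting the operation at one of its edges.

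*Her later effort has a light tail.* At every view of positive probability, the expected remaining effort of $s$ is at most $B$, since otherwise quitting there would be better. In particular, each operation at such a view costs at most $B$.

By Markov's inequality, from any such view she spends more than $2B$ with probability at most $1/2$. At the moment she first exceeds $2B$, she has spent at most $3B$. Let $E$ be the event that she spends more than $3\lambda B$ after the operation at $h$. Applying this argument $\lambda$ times gives
$$\Pr[E\mid h]\le2^{-\lambda}=\frac1{2T}.$$

*The deviation.* For $1\le u<n$, define $s_u$ as follows. It agrees with $s$ unless $h$ occurs. At $h$ it obtains only $y_1,\dots,y_u$, by an operation of the same kind. It then draws $n-u$ rows with the next stamps and hands them to a simulation of $s$ in place of $y_{u+1},\dots,y_n$. From then on it follows the simulation. It quits if the simulated view becomes impossible, or if an operation would bring its subsequent effort above $3\lambda B$.

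*The saving.* If the operation is a draw, $s_u$ saves
$$g^*(n)-g^*(u)-g^*(n-u)=\frac{u\log\frac nu+(n-u)\log\frac n{n-u}}{4\lambda}\ge\frac{\min(u,n-u)}{4\lambda}.$$
If it is a walk, $s_u$ saves $(n-u)-g^*(n-u)\ge(n-u)/2$, which satisfies the same bound.

*The risk.* Run $s$ and $s_u$ with the same coins of the verifier, conditioned on reaching $h$. Let $E_u$ be the event that, in the play of $s$, another party crosses $e_u$ at some time.

Suppose that neither $E_u$ nor $E$ occurs. Then $e_u$ is crossed exactly once, by the operation at $h$. By the prefix property, no one held a row beyond $y_u$ on that run before this operation. Rename $y_{u+1}$ and its successors as the corresponding rows of the newly drawn run. The renaming preserves stamps, equalities and every edge except $e_u$, and no later operation or step crosses $e_u$.

The verifier, the other provers and the simulated $s$ therefore have the same views in both plays. The cap on effort is not exceeded, so her payment and later effort are unchanged.

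On the remaining coin sequences, $s_u$ loses at most $B$ in payment and spends at most $3\lambda B$ in later effort. Its loss relative to $s$ is thus at most $4\lambda B$. Since $s$ is a best response,
$$\frac{\min(u,n-u)}{4\lambda}\le4\lambda B\big(\Pr[E_u\mid h]+\Pr[E\mid h]\big).$$

Now sum over $u$. We have $\sum_u\min(u,n-u)\ge(n^2-1)/4$, $\sum_u\Pr[E_u\mid h]\le W$ and $(n-1)\Pr[E\mid h]\le1$. Hence
$$n^2\le1+64\lambda^2B(W+1)\le81\lambda^2B(W+1).\qquad∎$$

*Proof of Theorem 2.* Define
$$V_0=2q,\qquad n_j=9\lambda\sqrt{BV_{j-1}},\qquad V_j=6q^2n_j .$$
We construct strategies $s_i^j\in\Sigma_i^j$ with the following property.

> $(*_j)$ If any set of provers plays the strategies $s_i^j$, then they and the verifier together cross at most $V_j-1$ edges of each run, whatever the remaining provers do.

Let $s_i^0$ quit at once. Then $(*_0)$ holds.

For $j\ge1$, use Lemma 3 to take a tidy best response of prover $i$ to $(s_{i'}^{j-1})_{i'\ne i}$. By $(*_{j-1})$ and Lemma 5, its operations at views of positive probability have size at most $n_j$. Let $s_i^j$ follow it at those views and quit at all others.

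This is still a best response, so $s_i^j\in\Sigma_i^j$. Moreover, it is tidy and its operations have size at most $n_j$ against *every* profile. Since $q+1+(q+1)^2n_j\le6q^2n_j$, Lemma 4 gives $(*_j)$.

Put $A=(54q^2\lambda)^2B$. Then $V_j=\sqrt{AV_{j-1}}$, so
$$V_k=A^{1-2^{-k}}(2q)^{2^{-k}}.$$
Suppose the verifier obtains $x_T$ in some play of the profile $(s_i^k)_i$. By the prefix property, all $T$ edges of the true run were crossed, so $T\le V_k$. This gives
$$A\ge \frac{T^{1+1/(2^k-1)}}{(2q)^{1/(2^k-1)}}\ge\frac{T^{1+1/(2^k-1)}}{2q}.$$
The theorem follows because $2\cdot54^2<6000$. ∎

**Corollary 1.** *Fix $c\ge2$. In the black-box model with price list $g^*$, the least $k$ for which some mechanism with load $\log^cT$ and budget $T\log^cT$ is $k$-truthful is*
$$\log\log T-\log\log\log T\pm O(1)\qquad(T\to\infty).$$

*Proof.* By Theorem 1(b), it suffices that $2^k-1\ge\log T/\log\log T$. By Theorem 2, it is necessary that $T^{1/(2^k-1)}=O(\log^{6c+2}T)$, which forces $2^k=\Omega(\log T/\log\log T)$. ∎

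## 7 On Verifiers That Do Not Forward

Call a black-box mechanism *non-forwarding* if $x_0$ is the only row the verifier ever sends. This class contains the row-level idealization of MRM, in which the verifier collects two tables and re-executes a step where they first differ.

**Theorem 3.** *In the black-box model:*

*(a) With price list $g^*$, every $k$-truthful non-forwarding mechanism with load $q$ and any number of provers has budget at least $T^2/(200\,k^2q^3\lambda^2)$.*

*(b) For every price list, there is a $k$-truthful non-forwarding mechanism with two provers, load $4$ and budget $6\max(T,\lceil T/k\rceil^2)$.*

Theorem 2 also gives $B\ge T/(6000\,q^5\lambda^2)$. So with price list $g^*$ and load $q\ge4$, the optimal non-forwarding budget is $T+(T/k)^2$ up to a factor polynomial in $q$ and $\log T$.

*Proof of (a).* Let $n=\lfloor9\lambda\sqrt{B(q+1)}\rfloor$ and $f_j=jqn$. We construct $s_i^j\in\Sigma_i^j$ that never holds a row of the true run beyond stamp $f_j$, against any profile. As before, $s_i^0$ quits at once.

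Take a tidy best response to the strategies of index $j-1$. The only stamp that can be marked is $0$, so it makes at most one walk on the true run per turn. If such a walk passes stamp $f_{j-1}$, split it there into two walks. The strategy remains a best response that never crosses an edge twice.

Among the other parties, only the verifier crosses edges of the true run beyond $f_{j-1}$. Lemma 5 with $W=q$ shows that each of her walks beyond $f_{j-1}$ has size at most $n$. She has at most $q$ turns, so she does not pass $f_j$ at any view of positive probability.

Let $s_i^j$ follow this strategy at those views and quit at all others. Her view determines how far she has walked from $x_0$, so the bound now holds against every profile.

Under $(s_i^k)_i$, the verifier holds no true row beyond stamp $f_k+q$. Hence $T\le kqn+q\le10kq\lambda\sqrt{2qB}$, which is the claim. ∎

*Proof of (b).* The idea is to make a prover win the arbitration by a margin. Put $L=\lceil T/k\rceil$ and $R=3\max(T,L^2)$.

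The verifier sends $x_0$ to both provers and asks each for a full table, replacing malformed entries by fresh decoys. He outputs the first prover's last row. If the tables agree, each prover earns $R$. Otherwise, let $d$ be the first stamp at which they differ, and choose $u$ uniformly from $\{d,\dots,d+L-1\}$. A prover earns $R$ exactly when her transitions into stamps $d$ and $\min(u,T)$ are both valid.

For a pure strategy, let its *reach* be the largest $a$ such that its table begins $x_0,\dots,x_a$. We show by induction that strategies surviving $j$ rounds have reach at least $\min(T,jL)$.

Let $s$ have reach $a<\min(T,jL)$. Let $s'$ act like $s$ but also correct its table through stamp $\min(T,a+L)$, at extra cost at most $L$. Consider the mixture that is fully honest with probability $L/T$ and plays $s'$ otherwise. Its expected effort exceeds that of $s$ by at most $2L$.

Let the opponent have reach $a'\ge\min(T,(j-1)L)$. False rows in different tables lie on different runs, so they are never equal. There are two cases.

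- **$a'>a$.** Strategy $s$ fails at $d=a+1$ and earns nothing, while honesty earns $R$. The mixture gains at least $(L/T)R\ge3L$ in payment.
- **$a'\le a$.** Then $d=a'+1$ for all three strategies, and $d\le a+1\le jL\le d+L-1$. So $s$ is caught with probability at least $1/L$. Both $s'$ and honesty are correct through stamp $\min(T,d+L-1)$ and earn $R$. The mixture gains at least $R/L\ge3L$ in payment.

In both cases the gain exceeds the extra effort, so $s$ is deleted by round $j$. Since $kL\ge T$, the mechanism is $k$-truthful. ∎

Both lower bounds concern worst-case payments and opaque rows. They do not bound expected payments when very large, rare prizes are allowed. We also leave open whether they extend to verifiers who may compute on the bits of a configuration while using $F$ only as an oracle.
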